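# Sure screening for tensors with an unknown smoothing kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothed tensor screening ranks each variable by a weighted sum of the marginal utilities around it. The best weights depend on the unknown signal. For utilities with independent Gaussian noise and a sparse nonnegative mean supported away from the boundary, we find the exact signal level at which the best kernel in a given window has the SURE screening property. We then construct one procedure that attains this level, with the same constant, whatever the shape of the signal. We assume $p$ variables, of which $s=p^{o(1)}$ are active, and windows of $\omega$ sites, at most $m$ of them active, with $\log\omega\,\log^2m\le(\log p)^{1-\gamma}$ for some fixed $\gamma>0$. The price of adaptation appears only in the number of retained variables. For a tensor of fixed order $R$ with long enough modes, its minimax order is $s\omega(1+\log m/\log\log p)^R$, which the procedure attains. The guarantee extends to sub-Gaussian utilities, and the exact constant extends to stationary Gaussian noise with a known continuous positive spectrum. The procedure is exhaustive in general. It takes $p^{1+o(1)}$ operations when the best kernel for each region is not much less efficient than the matched filter of that region.

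**MSC2020 subject classifications:** 62F07, 62C20.

**Keywords and phrases:** Adaptation, additive energy, smoothing, SURE screening property, tensor.

## 1. Introduction

Images, brain scans and multichannel recordings give rise to tensor predictors with far more entries than subjects. Their analysis often begins with screening [8], which ranks the variables by a marginal utility and discards most of them. The basic requirement is the SURE screening property: all active variables should survive with probability tending to one.

Active variables in a tensor tend to occur together, so it is natural to pool their evidence. This has been done by local aggregation of $p$-values [22] and by partitioning the predictors [14]. Min and Mai [15] proposed smoothed tensor screening (STS), which applies a smoothing kernel to the utilities before ranking them. They proved the SURE screening property at the rate of marginal screening. Their simulations show large gains when the kernel suits the signal and losses when it does not. They studied the choice of weights and of neighborhood size numerically.

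Two questions remain. How much can the best kernel achieve, and can the same be achieved without knowing it? The second is hard because a weak signal may be invisible until it has been smoothed in the right way. Trying every set of $m$ sites in a window of $\omega$ sites adds about $m\log\omega$ to the multiplicity cost $\log p$. This is too much when many weak variables have to be pooled.

Existing adaptive methods address other situations. Scan statistics attain exact constants for prescribed classes of shapes with small entropy [3, 4]. Goldenshluger and Lepski [9] select a kernel for estimation from a parametrized family. Adaptive filtering [13, 16, 17] allows an arbitrary unknown filter, but the filter must nearly reproduce the signal, and the bounds deteriorate when its Euclidean norm exceeds order $\omega^{-1/2}$. A kernel that works for screening need have neither property.

In this article we answer both questions. Our results hold for nonnegative signals with $p^{o(1)}$ active variables, under the growth condition $\log\omega\,\log^2m\le(\log p)^{1-\gamma}$. For independent Gaussian noise and signals away from the boundary, they are as follows.

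First, the best STS has a sharp threshold, given by the distance from the origin to the convex hull of the local patterns of the signal. No quasi-concave local smoother does better. Second, a single procedure, adaptive tensor screening (ATS), succeeds above this threshold for every signal. To first order, it needs no more observations than an oracle who sees the signal before choosing the kernel. Third, we determine up to constants how many variables an adaptive rule must retain, and ATS attains this number. To our knowledge, no earlier screening method was known to match all kernels.

The key step is a compression principle. If one kernel works at every active site, then the signal overlaps substantially with its own translates. Its Fourier transform is therefore concentrated, and a good filter can be rebuilt from a sample of its sites. When a large sample is needed, the resulting filter is stronger by exactly enough to pay for it.

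The sampling step is Maurey's empirical method [19], as used for Fourier matrices in [11, 21]. Related sampling arguments in additive combinatorics appear in [2, 5, 6]. Penalizing a scan by its complexity is standard [7], and our lower bound uses the second moment method as in [1].

Section 2 sets up the problem, and Section 3 defines ATS. Section 4 states the results, including extensions to dependent noise. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Background

### 2.1. Smoothed tensor screening

Consider a predictor $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_R}$ of fixed order $R$. Let $V\subset\mathbb Z^R$ be its set of indices, called sites, and let $p=|V|$. From $n$ observations we compute a marginal utility $\phi_n(x)$ at each site, and write
$$\phi_n=\phi+\xi,\qquad \phi=\mathrm E\,\phi_n .$$
We assume $\phi\ge0$ and call $\mathcal D=\{x:\phi(x)>0\}\neq\emptyset$ the active set. As usual in marginal screening, a jointly important variable is covered only if its marginal utility is positive.

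A screening rule returns a set $\widehat{\mathcal S}$ of at most $d$ sites. It has the SURE screening property if $\mathrm{pr}(\mathcal D\subseteq\widehat{\mathcal S})\to1$. Limits are taken as $p\to\infty$, and any quantity not declared fixed may depend on $p$.

For an integer $b\ge1$, put
$$\Omega_j=\{-jb,\dots,jb\}^R,\qquad \Omega=\Omega_1,\qquad \omega=|\Omega|.$$
The box $\Omega_j$ is covered by $j^R$ translates of the window $\Omega$. A kernel is a nonzero real array supported on $\Omega$. We extend all arrays by zero and write
$$\langle w,f\rangle_x=\sum_y w(y)f(x+y).$$

STS with kernel $w$ retains the $d$ sites with the largest $\langle w,\phi_n\rangle_x$. Away from the boundary, this includes marginal screening and all the weighted averages and Gaussian filters in [15]. The strength of the best kernel at its worst active site is
$$\tau(\phi)=\max_{\|w\|_2=1}\ \min_{x:\,\phi(x)>0}\langle w,\phi\rangle_x, \tag{2.1}$$
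where the maximum is over kernels.

### 2.2. Fourier notation

For an array $f$ on a finite abelian group $G$, let $\hat f(\theta)=\sum_yf(y)\overline{\theta(y)}$, where $\theta$ is a character. The symbol $\int$ denotes the average over characters, so that $\int|\hat f|^2=\|f\|_2^2$. We regard a box $\Omega_j$ as a group by adding coordinates modulo $2jb+1$. We write $f_+$ for the positive part of $f$.

## 3. Adaptive tensor screening

### 3.1. The proposed procedure

Fix an integer $J\ge2$, to be specified in (4.1). Put $G=\Omega_J$, $P=|G|$ and $L=\log(p/d)$. ATS has three steps.

First, we build a bank of filters, without using the data. Take any $k$ points of $G$, with repetition allowed, and let $e$ be their empirical distribution. For a threshold $\delta\in(0,1]$, define
$$\hat g=\hat e\,1\{|\hat e|\ge\delta\},\qquad h=g_+/\|g_+\|_2 . \tag{3.1}$$
The array $g$ is real and sums to one, so $h$ is well defined. Let $\mathcal H_k$ be the set of all filters obtained in this way. Each choice of points gives at most $P$ filters, so $|\mathcal H_k|\le P^{k+1}$. Although $h$ is described by $k$ points, it may be spread over the whole box.

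Second, we score each site by its best filter, charging for the length of the description:
$$\phi_n^{\rm ATS}(x)=\sup_{k\ge1}\max_{h\in\mathcal H_k}\frac{\langle h,\phi_n\rangle_x}{t_k},\qquad t_k=\{2L+2(k+2)\log(2P)\}^{1/2}. \tag{3.2}$$

Finally, we retain the $d$ sites with the largest scores, breaking ties arbitrarily. The procedure uses neither the noise level nor the signal strength.

### 3.2. Other possible approaches

One could maximize $\langle w,\phi_n\rangle_x$ over all unit kernels. The result is the norm of the data in the window, whose noise is of order $\sqrt\omega$ times that of a single site.

One could also try to imitate a scan that knows the exact shape of the signal. Section 4.3 shows that this is impossible in general. STS can be imitated because it must use the same kernel at all the active sites of a region.

## 4. Theoretical properties

### 4.1. The best smoothing kernel

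We use the following conditions.

**Condition (C1).** *For every array $h$, $\mathrm E\exp\{\sum_xh(x)\xi(x)\}\le\exp(\sigma^2\|h\|_2^2/2)$.*

**Condition (C2).** *We have $|\mathcal D|\le s$, and every translate of $\Omega$ contains at most $m$ active sites, where $2\le m\le\min(s,\omega)$. For a fixed $\gamma\in(0,1)$,*
$$d\le p^{1-\gamma},\qquad \log s=o(\log p),\qquad \log\omega\,\log^2m\le(\log p)^{1-\gamma}.$$

**Condition (C3).** *The variables $\xi(x)$, $x\in V$, are independent $N(0,\sigma^2)$.*

Condition (C1) allows dependence and is implied by (C3). In (C2) one may take $m=\min(s,\omega)$, which places no restriction on the arrangement of the active sites. The growth conditions hold, for example, when $\log p$ is a positive power of $n$ and $s,d,\omega$ are bounded by powers of $n$.

Throughout, $\eta\in(0,1)$ is fixed and
$$\lambda=\sigma\sqrt{2\log(p/d)},\qquad J=1+\Big\lceil\frac{8\log m}{\gamma\log\log p}\Big\rceil . \tag{4.1}$$
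Let $\phi_x=(\phi(x+y))_{y\in\Omega}$ be the pattern of the signal around $x$.

**Lemma 4.1.** *The quantity $\tau(\phi)$ is the distance from the origin to the convex hull of $\{\phi_x:x\in\mathcal D\}$. If $\phi=\mu1_{\mathcal D}$ and $\mathcal D-\mathcal D\subseteq\Omega$, then*
$$\frac{|\mathcal D|^2}{|\mathcal D-\mathcal D|}\le\frac{\tau(\phi)^2}{\mu^2}\le\frac{\mathcal E(\mathcal D)}{|\mathcal D|^2},$$
*where the additive energy $\mathcal E(\mathcal D)$ counts the solutions of $x_1-x_2=x_3-x_4$ in $\mathcal D$.*

A *quasi-concave smoother* ranks the sites by $F((\phi_n(x+y))_{y\in\Omega})$. Here $F$ is a continuous quasi-concave function whose level sets have Lebesgue measure zero. Examples are STS with any kernel and the minimum of finitely many STS scores. The function $F$ is nonrandom but may depend on $\phi$.

**Theorem 4.1.** *Suppose that Condition (C2) holds.*

*(i) Under (C1), if $\tau(\phi)\ge(1+\eta)\lambda$ and $d\ge2|\mathcal D+\Omega|$, then STS with the maximizer in (2.1) has the SURE screening property.*

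*(ii) Under (C3), if $\tau(\phi)\le(1-\eta)\lambda$ and $\mathcal D+\Omega\subseteq V$, then $\mathrm{pr}(\mathcal D\subseteq\widehat{\mathcal S})\to0$ for every quasi-concave smoother.*

When $\sigma^2$ is proportional to $1/n$, the ratio $\tau^2/\mu^2$ in Lemma 4.1 is therefore the factor by which the best kernel reduces the sample size of marginal screening.

### 4.2. A generic theorem

Our main result is that ATS attains the threshold in Theorem 4.1. It does so even if different regions require different kernels.

**Theorem 4.2.** *Suppose that Conditions (C1) and (C2) hold and $d\ge2|\mathcal D+\Omega_J|$. Suppose that $\mathcal D$ is a union of one or more sets $\mathcal A$, each satisfying*
$$\tau(\phi1_{\mathcal A})\ge(1+\eta)\lambda .$$

*(i) ATS has the SURE screening property, uniformly over such signals.*

*(ii) Suppose also that each $\mathcal A$ satisfies*
$$\|\phi1_{\mathcal A}\|_2^2\le(\log p)^{\gamma/4}\,\tau(\phi1_{\mathcal A})^2. \tag{4.2}$$
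*Then (i) remains true when (3.2) is restricted to $k\log P\le(\log p)^{1-\gamma/8}$. Given the utilities, this version takes $p^{1+o(1)}$ arithmetic operations, including the construction of the filters.*

Take $\mathcal A=\mathcal D$. Under the assumptions of Theorem 4.1(ii) on the noise and the boundary, any quasi-concave smoother that succeeds must have $\tau(\phi)\ge(1-o(1))\lambda$. ATS then succeeds with the same $d$, provided $d\geq 2|\mathcal D+\Omega_J|$, once the signal is multiplied by any fixed factor above one.

Taking the sets $\mathcal A$ to be single sites shows that ATS also attains the threshold of marginal screening. It thus loses no sensitivity when there is no smoothness.

Condition (4.2) compares the best kernel with the matched filter of the region. By Lemma 4.1, it holds for a region of constant height if $\mathcal A-\mathcal A\subseteq\Omega$ and $|\mathcal A-\mathcal A|\le(\log p)^{\gamma/4}|\mathcal A|$. This covers boxes, arithmetic progressions in any direction, and arbitrary subsets of them with density bounded below.

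### 4.3. Size of the screened set

Theorem 4.2 applies whenever $d\ge2s\omega J^R$, while $2s\omega$ sites suffice when the kernel is known. The extra factor cannot be removed. Let $\Theta(\tau_0)$ be the class of signals that obey the sparsity bounds $s$ and $m$ in (C2) and satisfy $\tau(\phi)\ge\tau_0$.

**Theorem 4.3.** *Suppose that Conditions (C2) and (C3) hold and $\min_rp_r\ge4Jb$. Consider any rule that retains at most $d$ sites.*

*(i) If $0<\tau_0\le(1-\eta)\lambda$, then $\inf_{\phi\in\Theta(\tau_0)}\mathrm{pr}_\phi(\mathcal D\subseteq\widehat{\mathcal S})\to0$.*

*(ii) If $\tau_0\le\sigma\log p$, then, for a constant $C$ depending only on $R$ and $\gamma$,*
$$\inf_{\phi\in\Theta(\tau_0)}\mathrm{pr}_\phi(\mathcal D\subseteq\widehat{\mathcal S})\le\frac{Cd}{s\omega J^R}+o(1).$$

Hence $\lambda$ is the exact minimax signal level. For $(1+\eta)\sigma\sqrt{2\log p}\le\tau_0\le\sigma\log p$, the minimax number of retained variables has order
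$$s\,\omega\Big(1+\frac{\log m}{\log\log p}\Big)^R .$$
ATS attains both. The last factor is bounded exactly when $m$ is at most a power of $\log p$.

The proof also shows that the comparison class in Theorem 4.1 cannot be enlarged to all local rules. If $m\ge\log^{19}p$, there is a family of signals, each of which is screened successfully by some maximum of STS scores, on which no single rule succeeds. See Remark A.1.

### 4.4. Correlated noise

Under dependence, Theorem 4.2 uses the worst-case variance $\sigma^2$. For stationary noise the exact constant can be recovered.

**Condition (C4).** *The noise is the restriction to $V$ of a centered stationary Gaussian field with spectral density $\sigma^2S$, where $S$ is known, fixed, continuous and positive. Moreover, $b\to\infty$ and $\mathcal D+\Omega_{2J}\subseteq V$.*

Let $\|w\|_S^2$ be the mean of $|\hat w|^2S$ over $[-\pi,\pi]^R$. We normalize $S$ so that the field filtered by $w$ has variance $\sigma^2\|w\|_S^2$. Define $\tau_S$ by (2.1) with the constraint $\|w\|_S=1$.

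The whitened version of ATS uses $G=\Omega_{2J}$ and $\hat g=\hat e\,1\{|\hat e|\ge\delta\}/S$. In place of $g_+$ it uses the tapered arrays $\chi_jg$, where
$$\chi_j(y)=\min\{1,(j+1-\|y\|_\infty/b)_+\},\qquad 1\le j\le2J-2 .$$
The point masses on $G$ are added to $\mathcal H_1$. At site $x$, each filter is restricted to $V-x$ and, if nonzero, scaled to have $\|\cdot\|_S=1$. The score is again (3.2).

**Theorem 4.4.** *Suppose that Conditions (C2) and (C4) hold.*

*(i) If $\tau_S(\phi)\le(1-\eta)\lambda$, then $\mathrm{pr}(\mathcal D\subseteq\widehat{\mathcal S})\to0$ for STS with any nonrandom kernel.*

*(ii) If $\tau_S(\phi)\ge(1+\eta)\lambda$ and $d\ge2|\mathcal D+\Omega_{2J}|$, then whitened ATS has the SURE screening property.*

### 4.5. Three screening utilities

Consider two classes of fixed sizes $n_1,n_2$, and put $\rho_n=1/n_1+1/n_2$.

**The mean difference.** Under the tensor discriminant model [18] with covariances $\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_R$, let $\phi_n$ be the difference of the sample means. Assume that the true differences are nonnegative. Then (C1) holds with $\sigma^2=\rho_n\prod_r\|\boldsymbol\Sigma_r\|$. Identity covariances give (C3), and fixed autoregressive covariances give the noise in (C4). With identity covariances and balanced classes, the best STS and ATS both succeed above the sample size $8\log(p/d)/\tau(\phi)^2$, and every STS fails below it, in the sense of Theorems 4.1 and 4.2.

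**The absolute mean difference.** To allow effects of both signs, take the absolute mean difference minus its null expectation, assuming known marginal variances. Its expectation is positive exactly where the class means differ. The map $z\mapsto\sum_xh(x)|z(x)|$ is $\|h\|_2$-Lipschitz, so Gaussian concentration gives (C1) with the same $\sigma$.

**A model-free utility.** Take the unbiased squared maximum mean discrepancy [10], computed with a characteristic reproducing kernel with values in $[0,1]$. Its expectation is positive exactly where the class distributions differ. Changing one observation in class $l$ changes it by at most $4/n_l$. If the sites are independent within each class, the bounded differences inequality gives (C1) with $\sigma^2=4\rho_n$.

For the last two utilities Theorem 4.2 is a sufficient condition, and we do not claim that its constant is exact.

## 5. Conclusion

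For sparse nonnegative signals in Gaussian noise, and under Condition (C2), the smoothing kernel need not be known in order to attain the best sample size of STS. The cost of adaptation lies in the size of the screened set, and we have determined it up to constants for independent noise.

Two questions are left open. We do not know whether the growth condition can be relaxed to $\log\omega=o(\log p)$. We also do not know whether nearly linear time is possible without (4.2). Our results are asymptotic, and even the restricted filter bank is very large at practical dimensions. We have not studied ATS numerically.

## Appendix A: Proofs

Throughout, $p$ is sufficiently large. Condition (C2) gives $L\ge\gamma\log p$ and $\omega=p^{o(1)}$. We write $\Phi$ for the standard normal distribution function and $z_\alpha$ for its upper $\alpha$-quantile.

### A.1. Proof of Lemma 4.1 and Theorem 4.1

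*Proof of Lemma 4.1.* Let $\bar\phi$ be the point of the convex hull nearest to the origin. Its central coordinate is positive, so $\bar\phi\ne0$. For a unit kernel $w$,
$$\min_{x\in\mathcal D}\langle w,\phi_x\rangle\le\langle w,\bar\phi\rangle\le\|\bar\phi\|_2 .$$
The projection property gives $\langle\bar\phi,\phi_x\rangle\ge\|\bar\phi\|_2^2$ for all $x\in\mathcal D$. Thus $w=\bar\phi/\|\bar\phi\|_2$ attains the bound.

For $\phi=\mu1_{\mathcal D}$, the lower bound follows by taking $w$ proportional to $1_{\mathcal D-\mathcal D}$. The upper bound holds because the uniform average of the patterns has squared norm $\mu^2\mathcal E(\mathcal D)/|\mathcal D|^2$. □

*Proof of Theorem 4.1.* (i) Put $a=1+\eta/2$. By (C1), a site outside $\mathcal D+\Omega$ has score above $a\lambda$ with probability at most $e^{-a^2L}$. The expected number of such sites is at most $de^{-(a^2-1)L}=o(d)$. Since $|\mathcal D+\Omega|\le d/2$, with probability tending to one at most $d$ sites have scores above $a\lambda$. All active sites do, except with probability at most $se^{-\eta^2L/4}\to0$.

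(ii) Since $\mathcal D+\Omega\subseteq V$, every $p_r$ is at least $2b+1$. So $V$ contains $N_0\ge p/(2^R\omega)-s$ disjoint translates of $\Omega$ that miss $\mathcal D$. Put $\alpha=2(d+\log p)/N_0$. Then $z_\alpha=(1+o(1))\sqrt{2L}$.

Let $\zeta\sim N(0,\sigma^2I)$ on $\Omega$, and choose $a$ with $\mathrm{pr}\{F(\zeta)>a\}=\alpha$. The number of these windows whose center scores above $a$ is binomial with mean $2(d+\log p)$. It exceeds $d$ with probability tending to one. On this event, every retained site scores above $a$.

The set $\{F>a\}$ is convex. Marginals of log-concave functions are log-concave [20], so $Q(z)=\mathrm{pr}\{F(z+\zeta)>a\}$ is log-concave. Lemma 4.1 and the Neyman–Pearson lemma give
$$\min_{x\in\mathcal D}Q(\phi_x)\le Q(\bar\phi)\le\Phi\{\tau(\phi)/\sigma-z_\alpha\}\to0 .$$
The minimizing site is therefore missed with probability tending to one. □

### A.2. Proof of Theorem 4.2

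We first prove the compression principle. It includes a weight $S$ for later use; in this subsection we need only $S=\kappa=1$.

**Proposition A.1.** *Let $G$ be a finite abelian group. Let $S$ be a function on its characters with $S(\bar\theta)=S(\theta)$ and $\kappa^{-1}\le S\le\kappa$. Let $u,v$ be probability vectors on $G$ such that $u\le Mv$ and $v$ has at most $N$ nonzero entries. Put*
$$\nu^2=\int|\hat u\hat v|^2/S,\qquad \|g\|_{S,G}^2=\int|\hat g|^2S .$$
*For $0<\epsilon<1/10$ there is an integer $k_0\le C_{\epsilon,\kappa}M^2\log^2(2N)$ with the following property. There exist an integer $i\ge0$, an empirical distribution $e$ of $4^ik_0$ points and a threshold $\delta\in(0,1]$ such that $\hat g=\hat e\,1\{|\hat e|\ge\delta\}/S$ satisfies*
$$\frac{\langle g,v\rangle}{\|g\|_{S,G}}\ge(1-6\epsilon)2^i\nu,\qquad 4^i\le\frac{2\kappa\|v\|_2^2}{\nu^2}.$$

*Proof.* Convolutions in this proof are on $G$. Since $0\le u*u\le M\,u*v$, Parseval's identity gives
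$$\int|\hat u|^4/S\le\kappa M^2\|u*v\|_2^2\le\kappa^2M^2\nu^2. \tag{A.1}$$
Also, $u*v$ is a probability vector on at most $N^2$ points, so
$$\nu^2\ge1/(\kappa N^2). \tag{A.2}$$

*Step 1: choosing a level.* Define
$$A(t)=\int 1\{|\hat v|\ge t\}\,|\hat v|^2/S,\qquad I=\lceil\log_2(2\kappa N)\rceil,\qquad \delta_i=\frac{2^{-i}\epsilon}{\kappa M\sqrt{5I}} .$$
We claim that, for some $0\le i\le I$,
$$A(\delta_i)\ge(1-\epsilon)4^i\nu^2. \tag{A.3}$$

Suppose that (A.3) fails for $1\le i\le I$. Splitting according to the size of $|\hat v|$, and using $\|v\|_2\le1$ and (A.2), we obtain
$$\int1\{|\hat v|<\delta_0\}\,|\hat v|^4/S\le\sum_{i=1}^I\delta_{i-1}^2A(\delta_i)+\kappa\delta_I^2\le(4I+1)\delta_0^2\nu^2 .$$
Now split the integral defining $\nu^2$ at $|\hat v|=\delta_0$. On the upper part use $|\hat u|\le1$. On the lower part use the Cauchy–Schwarz inequality and (A.1). This gives
$$\nu^2\le A(\delta_0)+\kappa M\nu\cdot\sqrt{5I}\,\delta_0\nu=A(\delta_0)+\epsilon\nu^2 ,$$
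which is (A.3) for $i=0$.

Fix an $i$ satisfying (A.3) and write $A=A(\delta_i)$. The bound on $4^i$ follows from $A\le\kappa\|v\|_2^2$.

*Step 2: sampling.* Put
$$\beta=\frac{\epsilon^2}{8\kappa^2N^2},\qquad k_0=\Big\lceil\frac{16\log(4/\beta)}{\epsilon^2\delta_0^2}\Big\rceil,\qquad k=4^ik_0 .$$
This $k_0$ obeys the stated bound. By (A.2) and (A.3), $2\sqrt{\kappa\beta}\le\epsilon\sqrt A$.

Let $e$ be the empirical distribution of $k$ independent draws from $v$. Call a character bad if $|\hat e-\hat v|>\epsilon\delta_i/2$ there. Apply Hoeffding's inequality [12] to the real and imaginary parts. Each character is bad with probability at most $4\exp(-k\epsilon^2\delta_i^2/16)\le\beta$. We may therefore fix a sample for which the proportion of bad characters is at most $\beta$.

Take $\delta=\delta_i/2$ and $\Lambda=\{|\hat e|\ge\delta\}$. For a function $H$ on the characters, write $\|H\|^2=\int|H|^2/S$. Put $E=\|\hat e1_\Lambda\|=\|g\|_{S,G}$.

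At a good character in $\Lambda$ we have $|\hat e-\hat v|\le\epsilon|\hat e|$, and at every character $|\hat e-\hat v|\le2$. Hence
$$\|(\hat e-\hat v)1_\Lambda\|\le\epsilon E+\epsilon\sqrt A. \tag{A.4}$$
Every good character with $|\hat v|\ge\delta_i$ lies in $\Lambda$, so $\|\hat v1_\Lambda\|\ge(1-\epsilon)\sqrt A$. Together with (A.4), this yields $E\ge(1-3\epsilon)\sqrt A$. Finally,
$$\frac{\langle g,v\rangle}{E}\ge E-\|(\hat e-\hat v)1_\Lambda\|\ge(1-5\epsilon)\sqrt A\ge(1-6\epsilon)2^i\nu . \qquad\square$$

*Proof of Theorem 4.2.* Fix $\epsilon<1/10$ so small that
$$\frac{(1-6\epsilon)(1+\eta)}{1+\epsilon}-\epsilon>a:=1+\eta/2. \tag{A.5}$$
Put $M=(\log p)^{\gamma/4}$ and $N=mJ^R$. By (4.1), $M^{(J-1)/2}\ge m$. Once $M\ge4^R$, we also have $M^{(J-1)/2}\ge J^R$ and $J\le2+\log_2m$. Hence
$$M^{J-1}\ge N,\qquad \log(2N)\le C\log m,\qquad \log(2P)\le C\log\omega .$$
By (C2), the integer $k_0$ in Proposition A.1 satisfies
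$$k_0\log(2P)\le C(\log p)^{1-\gamma/2}=o(L). \tag{A.6}$$

*Step 1: a filter for each active site.* Fix $x\in\mathcal A$. Write $\psi(y)=(\phi1_{\mathcal A})(x+y)$ and $\tau=\tau(\phi1_{\mathcal A})$, and let $w$ be the corresponding best unit kernel. We claim that there are $i\ge0$, $k\le4^ik_0$ and $h\in\mathcal H_k$, none depending on the noise, such that
$$\langle h,\phi\rangle_x\ge(1-6\epsilon)2^i\tau. \tag{A.7}$$

If $\psi(y)\ge\tau$ for some $y\in\Omega_J$, take $i=0$ and the point mass at $y$, which lies in $\mathcal H_1$.

Otherwise, put $a_j=\sum_{y\in\Omega_j}\psi(y)$. Then $a_J\le N\tau$, while $a_1\ge\|\psi1_\Omega\|_2\ge\tau$. Since $M^{J-1}\ge N$, some $1\le j<J$ has $a_{j+1}\le Ma_j$. Define
$$u=\psi1_{\Omega_j}/a_j,\qquad v=\psi1_{\Omega_{j+1}}/a_{j+1},$$
so that $u\le Mv$.

For every $y$ in the support of $u$, the site $x+y$ lies in $\mathcal A$. Therefore $\sum_zw(z)v(y+z)\ge\tau/a_{j+1}$. No wrapping around $G$ occurs, because $y+\Omega\subseteq\Omega_{j+1}$. Average this inequality over $u$, and apply the Cauchy–Schwarz inequality and Parseval's identity:
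$$\frac{\tau}{a_{j+1}}\le\sum_zw(z)\sum_yu(y)v(y+z)\le\Big(\int|\hat u\hat v|^2\Big)^{1/2}=\nu. \tag{A.8}$$

Take $g$ from Proposition A.1 and let $h=g_+/\|g_+\|_2$. Since $\phi(x+\cdot)\ge a_{j+1}v\ge0$,
$$\langle h,\phi\rangle_x\ge a_{j+1}\frac{\langle g,v\rangle}{\|g\|_2}\ge(1-6\epsilon)2^i\tau .$$
This proves (A.7).

*Step 2: the scores of active sites.* For $k\le4^ik_0$, (A.6) gives
$$\sqrt{2L}\le t_k\le(1+\epsilon)2^i\sqrt{2L}.$$
The factor $2^i$ here cancels the one in (A.7).

Step 1 selects one filter for each of at most $s$ sites. By (C1), all of them have $\langle h,\xi\rangle_x\ge-\epsilon\lambda$, except with probability at most $se^{-\epsilon^2L}\to0$. On this event, (A.5) and (A.7) show that every active site scores above $a\sigma$.

*Step 3: the other sites.* If $x\notin\mathcal D+\Omega_J$, then (C1) and a union bound give
$$\mathrm{pr}\{\phi_n^{\rm ATS}(x)>a\sigma\}\le\sum_{k\ge1}P^{k+2}e^{-a^2t_k^2/2}\le e^{-a^2L}.$$
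The expected number of such sites scoring above $a\sigma$ is thus $o(d)$. With probability tending to one, at most $d$ sites in total score above $a\sigma$, and all of them are retained. The probability bounds do not depend on $\phi$, which proves (i).

For (ii), Proposition A.1, (A.8) and (4.2) give $4^i\le2(\log p)^{\gamma/4}$. By (A.6), the filters used in Step 1 have $k\log P\le C(\log p)^{1-\gamma/4}$. They therefore belong to the restricted bank. This bank has $p^{o(1)}$ members. Each can be built, and applied at one site, in $p^{o(1)}$ operations. □

### A.3. Proof of Theorem 4.3

*Proof of Theorem 4.3.* (i) When $\phi=0$, some site $z$ is retained with probability at most $d/p$. The signal $\tau_01_{\{z\}}$ lies in $\Theta(\tau_0)$. Under this signal, the Neyman–Pearson lemma bounds the probability of retaining $z$ by $\Phi(\tau_0/\sigma-z_{d/p})\to0$.

(ii) We attach an undetectable chain of active sets to a strong spike. Put
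$$B=\lceil\log^6p\rceil,\qquad q=\Big\lfloor\frac{\log m}{3\log B}\Big\rfloor,\qquad \mu=\frac{\sigma}{\log p},\qquad H=2\mu B^{(q+1)/2}.$$
Then $J/C\le q+1\le J\le\log p$.

*Step 1: the construction.* Choose $\lceil s/2\rceil$ disjoint translates of $\Omega_{J+1}$ in $V$. This is possible because $\min_rp_r\ge4Jb$ and $s\omega J^R=p^{o(1)}$. Let $\phi^0$ equal $H$ at their centers, called spikes, and zero elsewhere.

Call $z$ a target if it lies within sup-norm distance $\lceil(q+1)b/4\rceil$ of a spike. There are at least $s\omega J^R/C$ targets. So some target $z$, with associated spike $x_*$, satisfies
$$\mathrm{pr}_{\phi^0}(z\in\widehat{\mathcal S})\le Cd/(s\omega J^R). \tag{A.9}$$

Put $U_0=\{z\}$ and $b'=\lfloor b/4\rfloor$. If $q\ge1$, then $\omega\ge B^3$, so $b\ge4$ and $2b'\ge b/4$. In this case, choose lattice points $c_0=z,c_1,\dots,c_{q+1}=x_*$, monotone in each coordinate, with $\|c_{j+1}-c_j\|_\infty\le2b'$. Independently for $1\le j\le q$, let $U_j$ be a uniformly random subset of size $B^j$ of $c_j+\{-b',\dots,b'\}^R$.

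For any $q\ge0$, define
$$U=\bigcup_{j=0}^qU_j,\qquad \phi^U=\phi^0+\mu1_U .$$

*Step 2: membership in the class.* If $q=0$, then $|U|=1$. Otherwise $|U|\le2B^q\le2m^{1/3}$. In both cases $|U|\le\lfloor m/2\rfloor$. A translate of $\Omega$ contains at most one spike, so both sparsity bounds hold.

For $j<q$, let $w_j$ be the indicator of $U_{j+1}-U_j$. Let $w_q$ be the indicator of $\{0\}\cup(x_*-U_q)$. All of these are supported on $\Omega$. For $j<q$ and $y\in U_j$,
$$\frac{\langle w_j,\phi^U\rangle_y}{\|w_j\|_2}\ge\frac{\mu B^{j+1}}{B^{j+1/2}}=\mu\sqrt B .$$
If $y\in U_q$ or $y$ is a spike, the corresponding ratio for $w_q$ is at least $H/\sqrt{B^q+1}\ge\mu\sqrt B$.

All these arrays are nonnegative, and the kernel $\sum_jw_j/\|w_j\|_2$ has norm at most $q+1$. Consequently,
$$\tau(\phi^U)\ge\frac{\mu\sqrt B}{q+1}\ge\sigma\log p\ge\tau_0 .$$

*Step 3: the chain is undetectable.* Let $\chi^2$ be the chi-square divergence of the mixture over $U$ from the law under $\phi^0$. With $t=\mu^2/\sigma^2$ and an independent copy $U'$ of $U$,
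$$1+\chi^2=\mathrm E\exp(t|U\cap U'|).$$
We have $|U\cap U'|\le1+\sum_{j=1}^q|U_j\cap U'|$. Given $U'$, the summands are independent and hypergeometric. Their exponential moments are at most those for sampling with replacement [12, Theorem 4]. Since $(2b'+1)^R\ge\omega/7^R$ and $B^{2q}\le\omega$,
$$1+\chi^2\le\exp\Big\{t+(e^t-1)\frac{(2B^q)^2}{(2b'+1)^R}\Big\}\le e^{Ct}\to1 .$$

The total variation distance therefore tends to zero, and (A.9) holds under the mixture up to $o(1)$. Since $z$ is active for every $\phi^U$, the result follows. □

**Remark A.1.** Suppose that $m\ge\log^{19}p$. Let $U=\{z\}\cup U_1$, where $U_1$ is a random subset of size $B$ of $z+\{-b',\dots,b'\}^R$. Take $\phi=\mu1_U$, with no spikes. Then $\|\phi\|_2\ge\sigma\log^2p$. By a union bound, the score $\max_{y\in U}\langle1_{U-y},\phi_n\rangle_x$ has the SURE screening property when $d\ge2|U+\Omega|$. On the other hand, the calculation in Step 3 shows that the mixture over $U$ is asymptotically indistinguishable from pure noise. Given any rule, choose an interior site $z$ that it retains with probability $o(1)$ under pure noise. The rule then misses $z$ with probability tending to one for some $U$.

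### A.4. Proof of Theorem 4.4

*Proof of Theorem 4.4.* Fix $\kappa$ with $\kappa^{-1}\le S\le\kappa$.

(i) Scale the kernel so that $\|w\|_S=1$. Some active site has score at most $\tau_S+O_p(\sigma)$.

Take $p^{1-o(1)}$ disjoint windows in $V$ that miss $\mathcal D$, and let $\sigma Y_l$ be the scores at their centers. The $Y_l$ are standard normal, and their covariance matrix has operator norm at most $\kappa^2$. Each row of this matrix therefore has at most $\kappa^4\log^4p$ entries exceeding $\log^{-2}p$ in absolute value. A greedy choice gives a subfamily of size $p^{1-o(1)}$ with all pairwise correlations at most $\log^{-2}p$ in absolute value.

Put $y=(1-\eta/2)\sqrt{2L}$, and let $W$ count the members of the subfamily lying in $[y,y+1]$. Then $\mathrm EW/d\to\infty$. On $[y,y+1]^2$, each bivariate density is $1+o(1)$ times the product of its marginals, uniformly. Hence $\mathrm{var}(W)\le\mathrm EW+o\{(\mathrm EW)^2\}$. With probability tending to one, more than $d$ inactive sites score at least $(1-\eta/2)\lambda$, and the active site above is missed.

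(ii) Fix a small $\epsilon>0$. By Fejér's theorem, there is a finitely supported real symmetric array $r$ with $|\hat r-\sqrt S|\le\epsilon\sqrt S$. Thus $\|r*f\|_2$ is within a factor $1\pm\epsilon$ of $\|f\|_S$ on $\mathbb Z^R$, and of $\|f\|_{S,G}$ on $G=\Omega_{2J}$.

Since $b\to\infty$, the two convolutions agree when $f$ is supported on $\Omega_{2J-1}$. For such $f$, the two norms therefore differ by a factor of at most $1+3\epsilon$.

Each taper is $1/b$-Lipschitz on $G$, so for any $g$ on $G$,
$$\|r*(\chi_jg)-\chi_j(r*g)\|_2\le b^{-1}\sum_z|r(z)|\,\|z\|_\infty\,\|g\|_2=o(1)\|g\|_{S,G}.$$
As $0\le\chi_j\le1$, it follows that
$$\|\chi_jg\|_S\le(1+4\epsilon)\|g\|_{S,G}. \tag{A.10}$$

Fix $x\in\mathcal D$ and put $\psi=\phi(x+\cdot)$. Define $M$ and $a_j$ as in Section A.2, and put $N=m(2J)^R$. Then $M^{J-1}\ge\kappa N$, and (A.6) still holds.

If $\psi(y)\ge\sqrt\kappa\,\tau_S$ for some $y\in G$, the normalized point mass at $y$ has signal at least $\tau_S$.

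Otherwise $a_{2J-1}\le\sqrt\kappa N\tau_S$, while $a_1\ge\tau_S/\sqrt\kappa$. So some odd $j\le2J-3$ has $a_{j+2}\le Ma_j$. Put
$$f=\chi_{j+1}\psi,\qquad u=\psi1_{\Omega_j}/a_j,\qquad v=f/\|f\|_1 .$$
Then $u\le Mv$, and $f=\psi$ on $\Omega_{j+1}$. Let $w$ be the best kernel, with $\|w\|_S=1$. The argument for (A.8), with the weighted Cauchy–Schwarz inequality, gives
$$\tau_S\le\|w\|_{S,G}\|f\|_1\nu\le(1+3\epsilon)\|f\|_1\nu .$$

Take $g$ from Proposition A.1. We have $\langle\chi_{j+1}g,\phi\rangle_x=\langle g,f\rangle$, and the filter is not truncated because $x+G\subseteq V$. By (A.10), the normalized filter has signal at least $(1-13\epsilon)2^i\tau_S$. This replaces (A.7).

The enlarged bank still has $|\mathcal H_k|\le P^{k+2}$, and each normalized filter has $N(0,\sigma^2)$ noise. Steps 2 and 3 of the proof of Theorem 4.2 now apply, with $13\epsilon$ in place of $6\epsilon$ in (A.5). □

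## References

[1] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *The Annals of Statistics* **38** 3063–3092.

[2] Alon, N. and Pham, H. T. (2025). Random Cayley graphs and random sumsets. *arXiv preprint arXiv:2509.02561*.

[3] Arias-Castro, E., Candès, E. J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *The Annals of Statistics* **39** 278–304.

[4] Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory* **51** 2402–2425.

[5] Chae, J. and Lee, H. (2026). Random Cayley sum hypergraphs and $k$-fold sumsets. *arXiv preprint arXiv:2610.08629*.

[6] Croot, E. and Sisask, O. (2010). A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis* **20** 1367–1396.

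[7] Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *The Annals of Statistics* **29** 124–152.

[8] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70** 849–911.

[9] Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probability Theory and Related Fields* **143** 41–71.

[10] Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research* **13** 723–773.

[11] Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. In *Proceedings of the 27th ACM-SIAM Symposium on Discrete Algorithms* 288–297.

[12] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

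[13] Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis* **27** 157–179.

[14] Kang, J., Hong, H. G. and Li, Y. (2017). Partition-based ultrahigh-dimensional variable screening. *Biometrika* **104** 785–800.

[15] Min, K. and Mai, Q. (2022). A general framework for tensor screening through smoothing. *Electronic Journal of Statistics* **16** 451–497.

[16] Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. *arXiv preprint arXiv:2411.03383*.

[17] Ostrovsky, D., Harchaoui, Z., Juditsky, A. and Nemirovski, A. (2016). Structure-blind signal recovery. *arXiv preprint arXiv:1607.05712*.

[18] Pan, Y., Mai, Q. and Zhang, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association* **114** 1305–1319.

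[19] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

[20] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34** 335–343.

[21] Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* **61** 1025–1045.

[22] Zhang, C., Fan, J. and Yu, T. (2011). Multiple testing via FDR$_L$ for large-scale imaging data. *The Annals of Statistics* **39** 613–642.
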